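# Stochastic Gradient Steps Reach the Sharp Threshold for Low-Rank Matrix Problems Under a Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Many matrix problems ask for an eigenvector of a low-rank matrix $A\in\mathbb R^{n\times n}$ that is seen only through unbiased symmetric samples $\tilde A$. We determine exactly how many samples this takes when all that is known is $\operatorname{Var}(y^T\tilde Ay)\le\sigma^2$ for unit vectors $y$. For an eigenvalue $\lambda$, the threshold is $n\sigma^2/(2\lambda^2)$. Below it no estimator has nontrivial correlation with the eigenvector when the noise is Gaussian. Above it our algorithm succeeds for every noise distribution, even one that is sparse, heavy-tailed, dependent across entries, or chosen adaptively. The algorithm makes $O(\log n)$ passes over the data and uses $O(n)$ working memory. For samples with bounded covariance, it also attains the Kesten–Stigum threshold of the particular distribution, and its accuracy is minimax optimal. It is built on the stochastic gradient step $X\leftarrow X+\eta X\tilde AX$, and its analysis uses only elementary martingale estimates.

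## 1 Introduction

We consider the recovery of a constant-rank symmetric matrix $A\in\mathbb R^{n\times n}$ from $N$ random matrices with mean $A$. This is the stochastic least-squares problem

$$
\text{minimize }\ \mathbf E\|\tilde A-X\|_F^2\quad\text{over low-rank }X. \tag{1}
$$

Matrix completion, matrix sensing, phase retrieval, community detection and principal component analysis (PCA) all have this form.

De Sa, Olukotun and Ré [1] showed that one assumption, a bound on the variance of the samples, is enough to solve (1) from a random start. Their stochastic gradient method, Alecton, uses $O(\epsilon^{-1}n\log n)$ samples. Since then, much sharper results have been proved for individual sampling models, where recovery becomes possible at an explicit multiple of $n$. These multiples are known as the Baik–Ben Arous–Péché (BBP) and Kesten–Stigum thresholds. The proofs rely on structure such as Gaussianity, independent entries, or a locally tree-like graph.

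We show that the variance bound alone is enough to reach these thresholds, and that they can be reached in nearly linear time. We call our algorithm Luciola. Our contributions are as follows.

- **The exact sample complexity under a variance bound.** If $\operatorname{Var}(y^T\tilde Ay)\le\sigma^2$ for all unit $y$, then $(1+\epsilon)n\sigma^2/(2\lambda^2)$ samples suffice to correlate with the eigenspace of $\lambda$. No algorithm can do this with $(1-\epsilon)n\sigma^2/(2\lambda^2)$ samples. The samples may have any rank, and the law of each may depend on the earlier ones.
- **A threshold for each distribution.** For independent samples with bounded covariance, Luciola works whenever $N\lambda^2$ exceeds the spectral radius of $W\mapsto\mathbf E[\tilde AW\tilde A]$ by a factor $1+\epsilon$. We give an explicit bound on its accuracy, which is Bayes optimal for isotropic Gaussian noise.
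- **Nearly linear time.** Luciola makes $O(\log n)$ passes with $O(n)$ working memory. For entrywise sampling it matches the $O(n\log n)$ running time of Alecton while using $O(n)$ samples.
- **One short proof for many models.** The threshold comes from comparing the blow-up times of two scalar differential equations. The proof does not count paths or use random matrix limit theorems.

### 1.1 Related Work

Analyses of stochastic power iteration after [1] obtained rates that are optimal up to logarithmic factors [2, 3, 4]. Dey [5] showed that Oja's iteration needs order $n\log n$ samples even for Gaussian data. Minsker's estimator [6] needs only second moments, but it also loses a logarithm. For covariance estimation under a fourth-moment bound, Oliveira and Rico [7] remove the logarithm. Their constants are not sharp, and their estimator is not known to be efficient.

Sharp thresholds are known for spiked Gaussian models [8, 9], block models [10, 11], weighted sparse graphs and matrix completion [12, 13], and Gaussian phase retrieval [14]. Bandeira, Cipolloni, Schröder and van Handel [15] treat broad classes of Gaussian matrices with dependent entries. They also treat sums of independent matrices whose summands are suitably small, which excludes bounded-degree sampling and general heavy tails.

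The closest work is by Ding, Hopkins and Steurer [16]. They reach the BBP threshold for a delocalized rank-one spike when the noise has independent entries of unit variance. At distance $\epsilon$ from the threshold, their method takes time $n^{\epsilon^{-O(1)}}$ and gives correlation $\epsilon^{O(1)}$. They leave the optimal correlation open. Their input is a single matrix, so neither model contains the other. In the sampling model we dispense with independent entries and delocalization and run in nearly linear time. Under a covariance bound we also obtain the optimal correlation.

Several of our ingredients have precedents. Choosing a metric to simplify the update, and then using only second moments, follows [1]; see [17] for Riemannian SGD in general. Following a resolvent along a matrix martingale is an established method in random matrix theory [18]. Squaring with a fresh factor in the middle resembles derandomized squaring [19].

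## 2 Algorithmic Derivation

We take the samples to be symmetric, since replacing $\tilde A$ by $(\tilde A+\tilde A^T)/2$ changes neither its mean nor $y^T\tilde Ay$. The calculations that motivate the algorithm are heuristic. Appendix A contains the proofs.

Alecton's update $Y\leftarrow(I+\eta\tilde A)Y$ is linear, so the signal grows exponentially. It starts with a $1/n$ share of the mass, and this is the source of the factor $\log n$. We use a different metric, $\langle V,V'\rangle_X=\operatorname{tr}(X^{-1}VX^{-1}V')$. In this metric, a stochastic gradient ascent step on $\operatorname{tr}(\tilde AX)$ is

$$
X\leftarrow X+\eta X\tilde AX. \tag{2}
$$

This is a Riccati recursion, and its solutions blow up in finite time.

Start from $X=I$, use step size $1/(zN)$, and let $t\in[0,1]$ be the fraction of the samples used so far. For an eigenvector $u$ with eigenvalue $\lambda>0$, we measure the signal by $m=u^TXu$ and the noise by $d=\|X\|_F^2/n$. With $\tau^2=n\sigma^2/(2N)$, first and second moments give

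$$
\dot m=\frac{\lambda}{z}m^2,\qquad \dot d\le\frac{\tau^2}{z^2}d^2. \tag{3}
$$

For $z=\lambda$ the signal blows up at $t=1$. The bound on the noise stays finite on $[0,1]$ exactly when $\lambda>\tau$, which is the BBP threshold.

We take $z$ slightly off the real axis, near $\lambda$. The signal for $\lambda$ then ends at a large finite value, and the signals for the other eigenvalues end at moderate values.

At this point the ratio $\|X\|_F^2/|m|^2$, which plays the role of the dimension, is a small fraction of $n$. The step $X\leftarrow XBX$, with $B$ a small fresh minibatch, roughly squares that fraction. About $\log\log n$ such steps isolate the eigenspace.

> **Algorithm 1 (Luciola).**
>
> **Input:** $N$ samples, an approximate eigenvalue $\hat\lambda$, its multiplicity $p$, and parameters $\delta\in(0,1)$ and $K\in\mathbb N$.
>
> Set $z=\hat\lambda+\mathrm i\delta$, $\ \eta=1/(Kz)$, $\ J=\lceil\log_2\log n\rceil$, and $L_k=n^{25^{k-K}/100}$.
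>
> *Riccati phase.* Set $X_0=I$. For $k=0,\dots,K-1$:
> 1. Take the next $\lfloor(1-\delta)N/K\rfloor$ samples. Replace by zero each one with $\|\tilde A\|_F>L_k^{10}N$, and let $B_k$ be their average.
> 2. Set $X_{k+1}=X_k+\eta X_kB_kX_k$.
>
> *Squaring phase.* Set $S_0=\operatorname{Im}X_K$. For $j=0,\dots,J$:
> 1. Let $B_j'$ be the average of the next $\lfloor\delta2^{-j-1}N\rfloor$ samples.
> 2. Set $S_{j+1}=S_jB_j'S_j$.
>
> **Return** an orthonormal basis $\hat Y\in\mathbb R^{n\times p}$ of the column space of $S_{J+1}\Omega$, where $\Omega\in\mathbb R^{n\times p}$ is an independent standard Gaussian matrix. If the rank is below $p$, complete the basis arbitrarily.

**Cost.** As written, the algorithm makes one pass and stores $O(n^2)$ numbers. However, the matrices never have to be formed, because

$$
X_{k+1}Y=X_k(Y+\eta B_kX_kY),\qquad S_{j+1}Y=S_j\bigl(B_j'(S_jY)\bigr).
$$

Each level calls the level below it twice. So the output can be computed with at most $2^{K+J+1}\le2^{K+2}\log n$ products of a minibatch with an $n\times p$ matrix, using $O(Knp)$ working memory. We count exact arithmetic operations.

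**Analysis.** In this second implementation, early samples are reused $\Theta(\log n)$ times. Ordinarily, reuse would bring in high moments of the noise. Here each minibatch enters its own step linearly once the earlier ones are fixed, so second moments suffice.

## 3 Convergence Analysis

Write $A=UDU^T$, where $U\in\mathbb R^{n\times r}$ has orthonormal columns and $D$ is diagonal and invertible. We let $n\to\infty$ with $D$ fixed. Everything else, including $U$, $N$ and the noise level, may depend on $n$. Let $\lambda$ be an eigenvalue of $D$ with multiplicity $p$, and let $U_\lambda$ consist of the corresponding columns of $U$.

**Definition 1.** The *overlap* of the output is $\operatorname{ov}(\hat Y)=\|U_\lambda^T\hat Y\|_F^2/p\in[0,1]$.

A random guess has expected overlap $p/n$. Our theorem needs one of the following two conditions. In both, $s$ and $\tau$ are positive constants.

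**Condition 1 (Variance).** Conditionally on the earlier samples, each sample has mean $A$ and satisfies

$$
\mathbf E(x^T\tilde Ay)^2\le\sigma_a^2\ \text{ for all unit }x,y,\qquad
\mathbf E(y^T\tilde Ay)^2\le\sigma_r^2\ \text{ for all unit }y\in\ker A.
$$

Moreover, $n\sigma_a^2/N\le s^2$ and $\limsup n\sigma_r^2/(2N)\le\tau^2$.

By polarization, a bound on $\mathbf E(y^T\tilde Ay)^2$ over all unit $y$ gives the same bound on $\mathbf E(x^T\tilde Ay)^2$. So the variance condition of [1] implies both moment bounds. So does $\operatorname{Var}(y^T\tilde Ay)\le\sigma^2$, with $\sigma_r=\sigma$ and $\sigma_a^2=\sigma^2+\|A\|^2$.

**Condition 2 (Covariance).** The samples are i.i.d. with mean $A$, and $\mathbf E\langle B,\tilde A\rangle^2\le\sigma_a^2\|B\|_F^2$ for all real $B$, where $n\sigma_a^2/N\le s^2$. The spectral radius $\rho(\Phi)$ of the map

$$
\Phi(W)=\mathbf E[\tilde AW\tilde A]/N
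$$

satisfies $\limsup\rho(\Phi)\le\tau^2$.

**Theorem 1.** *Assume Condition 1 or Condition 2. Let $|\lambda|>\tau$ and $\epsilon>0$. For every sufficiently small constant $\delta$, every sufficiently large constant $K$ (depending on $\delta$), and every fixed $\hat\lambda$ with $|\hat\lambda-\lambda|\le\delta^2$, Luciola satisfies*

$$
\mathbf E\operatorname{ov}(\hat Y)\ge q(\lambda)-\epsilon
$$

*for all large $n$, where*

$$
q(\lambda)=
\begin{cases}
\left(1-\tau^2/\lambda^2\right)^{2s^2/\tau^2}&\text{under Condition 1},\\[6pt]
\Bigl(\dfrac1p\displaystyle\sum_{l\ge0}\lambda^{-2l}\operatorname{tr}\bigl(U_\lambda^T\Phi^l(I)U_\lambda\bigr)\Bigr)^{-1}&\text{under Condition 2}.
\end{cases}
$$

In both cases $q(\lambda)$ is bounded away from zero; for Condition 2 this follows from (9) below. Under Condition 1 we may take $\tau^2\le s^2/2$, and then $q(\lambda)\ge1-2s^2/\lambda^2$. Hence $O(n\sigma_a^2/(\epsilon\lambda^2))$ samples give expected overlap $1-\epsilon$. Under Condition 2, if $\|\Phi(I)\|\le\tau^2+o(1)$, then $\Phi^l(I)\preceq\|\Phi(I)\|^lI$ gives

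$$
q(\lambda)\ge1-\tau^2/\lambda^2-o(1). \tag{4}
$$

The next result shows that, over these classes of distributions, neither the threshold nor (4) can be improved.

**Theorem 2.** *Let $u$ be uniform on the unit sphere, and let $\sigma^2=2\tau^2N/n$. Let the samples be $\lambda uu^T+\sigma G_i$, where the $G_i$ are independent standard Gaussian vectors in the space of symmetric matrices with the Frobenius inner product. Then every unit-vector estimator $\hat u$ satisfies*

$$
\limsup_{n\to\infty}\mathbf E\langle\hat u,u\rangle^2\le\max\{0,\,1-\tau^2/\lambda^2\}.
$$

When $n/N$ is bounded, these samples satisfy both conditions for every $u$, with $\sigma_r=\sigma$ and $\|\Phi(I)\|\to\tau^2$. Theorem 2 is a standard consequence of the BBP transition, and we derive it in Appendix C. Together, the two theorems show that Gaussian noise has the worst threshold among all noise distributions with the same variance bound, even for algorithms that must run in nearly linear time.

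### 3.1 Martingale Technique

The constant in the threshold comes from one inequality. Let $P$ be real and symmetric, and let $g$ be a standard Gaussian vector. Then

$$
2\|P\tilde AP\|_F^2\le\mathbf E_g\bigl((Pg)^T\tilde A(Pg)\bigr)^2 .
$$

The right side involves only quadratic forms of $\tilde A$. When $P$ is spread over many directions, its expectation is at most about $\sigma_r^2\|P\|_F^4$. This gives the second relation in (3), whatever the dependence among the entries.

Discarding huge samples keeps $\|X_k\|$ below a small power of $n$. The iterates are then spread out, and the martingale fluctuations around (3) are negligible. The squaring phase needs only Markov's inequality.

## 4 Application Examples

In each example, "$N$ exceeds $N_*$" means $N\ge(1+\epsilon)N_*$ for a fixed $\epsilon>0$.

### 4.1 Entrywise Sampling

Pick $(i,j)$ uniformly and observe a value $v$ with conditional mean $A_{ij}$ and conditional second moment $\Theta_{ij}/n^2$. Assume that $\Theta$ is symmetric and $\max\Theta_{ij}=O(N/n)$. Put $\tilde A=\frac{n^2v}{2}(e_ie_j^T+e_je_i^T)$. Then $\mathbf E\langle B,\tilde A\rangle^2\le(\max\Theta_{ij})\|B\|_F^2$, and

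$$
\Phi(W)=\frac1{2N}\left(\operatorname{Diag}(\Theta\operatorname{diag}W)+\Theta\circ W^T\right).
$$

The second term has norm $O(1/n)$ as an operator on $W$. So Condition 2 holds, and Luciola succeeds once $N$ exceeds $\|\Theta\|/(2\lambda^2)$. This is the variance threshold of [12]. That result also needs $|\lambda|$ to exceed a bound on the rescaled observations, whereas ours needs only two moments.

### 4.2 Community Detection

Take two equal communities. Draw $N=(a+b)n/4$ independent pairs $(i,j)$, with probability proportional to $a$ within a community and to $b$ across. The sample $\tilde A=N(e_ie_j^T+e_je_i^T)$ has a mean with nonzero eigenvalues $(a\pm b)/2$. Condition 2 holds with $\sigma_a^2=2N\max(a,b)/n$ and $\|\Phi(I)\|\to(a+b)/2$.

Theorem 1 therefore gives recovery in $O(n\log n)$ time whenever $(a-b)^2>2(a+b)$. This is the threshold of [10, 11], in the version of the model with a fixed number of edges.

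### 4.3 Trace Sampling

In matrix sensing we observe $v^TAw$ for independent uniform unit vectors $v$ and $w$. Put $\tilde A=\frac{n^2}2(v^TAw)(vw^T+wv^T)$. The Cauchy–Schwarz inequality lets us take $\sigma_a^2=9\|A\|_F^2$. The identity $\mathbf E[(v^Ty)^2vv^T]=(I+2yy^T)/(n(n+2))$ lets us take $\sigma_r^2=\|A\|_F^2$. So it suffices that $N$ exceed $n\|A\|_F^2/(2\lambda^2)$.

In phase retrieval we observe $(v^Tu)^2$ for a standard Gaussian $v$ and a unit vector $u$. The sample $((v^Tu)^2-1)(vv^T-I)$ has mean $2uu^T$, with $\sigma_a^2=60$ and $\sigma_r^2=4$. So it suffices that $N$ exceed $n/2$, which is the information-theoretic threshold [14].

### 4.4 Heavy-Tailed PCA

Suppose that $\mathbf Exx^T=I+A$ and that $\mathbf E(y^Tx)^4\le\chi\,(\mathbf E(y^Tx)^2)^2$ for all $y$. Then $\tilde A=xx^T-I$ satisfies Condition 1 with $\sigma_r^2=\chi-1$ and bounded $\sigma_a$. Luciola succeeds once $N$ exceeds $(\chi-1)n/(2\lambda^2)$.

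For $\chi=3$ this is $n/\lambda^2$, the BBP threshold of Gaussian PCA. So that threshold is attainable for every distribution whose one-dimensional marginals have at most Gaussian kurtosis. No independence between coordinates and no higher moments are needed.

### 4.5 Extension to Unknown Eigenvalues

**Corollary 3.** *Assume either condition, let $A\succeq0$, and suppose that upper bounds on $r$ and $\|A\|$ are known. Set $q(\lambda)=0$ for $\lambda\le\tau$. For any $\epsilon>0$, a constant number of runs of Luciola on the same data, together with $o(N)$ more samples, give a matrix $\hat A$ of bounded rank such that, for large $n$,*

$$
\mathbf E\|\hat A-A\|_F^2\le\sum_{i=1}^r\lambda_i^2\left(1-q(\lambda_i)^2\right)+\epsilon .
$$

*Proof.* Run Luciola for every possible $p$ and for every $\hat\lambda$ on a grid of spacing $\delta^2$. Let $Q$ project onto the span of all the outputs, which has bounded dimension. Let $B$ be the average of $\lceil N/\log n\rceil$ new samples, and put $\hat A=QBQ$. Then $\mathbf E\|Q(B-A)Q\|_F^2=O(\log n/n)$. This error is orthogonal to $A-QAQ$, and

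$$
\|A-QAQ\|_F^2=\|A\|_F^2-\sum_{i,j}\lambda_i\lambda_j(u_i^TQu_j)^2\le\sum_i\lambda_i^2\left(1-(u_i^TQu_i)^2\right).
$$

Now apply Jensen's inequality and Theorem 1 within each eigenspace. ∎

### 4.6 Discussion

Our result is asymptotic, and it concerns the expected overlap. The constant in the running time is exponential in $K$, and we have not optimized it or run experiments. The theorem of [1] also covers full-rank $A$ with an eigengap, while ours needs constant rank. We leave the sharp threshold in that setting open.

## 5 Conclusion

For constant-rank stochastic matrix problems, the minimax recovery threshold under a variance bound is $n\sigma^2/(2\lambda^2)$. A quadratic stochastic gradient step followed by repeated squaring attains it with logarithmically many passes and linear working memory. The same argument gives Kesten–Stigum thresholds for general sampling distributions with bounded covariance.

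## A Proofs of Main Results

### A.1 Preliminaries

We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_*$ for the nuclear norm. "With high probability" (w.h.p.) means with probability $1-o(1)$. Constants $C$, and those implicit in $O_P$, may depend on $\delta$ and $K$ but not on $n$. The first moment bound in Condition 1 holds under either condition. It forces $\sigma_a\ge\|A\|$, so $n/N$ is bounded. Each $X_k$ is complex and satisfies $X_k^T=X_k$.

**Scalar recursion.** For real $t$, define $m_0(t)=1$ and $m_{k+1}(t)=m_k(t)+\eta t\,m_k(t)^2$. This is Euler's method with step $1/K$ for $\dot m=(t/z)m^2$ on $[0,1]$. The solution has no pole there, because $z$ is not real. So as $K\to\infty$ the iterates stay bounded and $m_K(t)\to z/(z-t)$, uniformly over the allowed $\hat\lambda$. In particular,

$$
c_k:=1+\eta\lambda m_k(\lambda)=1+O(1/K),\qquad
t\operatorname{Im}m_K(t)\to-\frac{t^2\delta}{(\hat\lambda-t)^2+\delta^2}.
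$$

**Parameters.** Fix $\bar\tau>\tau$ and $\nu>\lambda^{-2}$ with $\nu\bar\tau^2<1$. Put

$$
\Lambda=\frac1{1-\nu\bar\tau^2},\qquad\gamma=\frac\nu K,\qquad b=\left\lfloor\frac{(1-\delta)N}K\right\rfloor,\qquad\kappa=\frac Nb,\qquad\theta=\frac{25^{-K}}{100}.
$$

Thus $n^\theta\le L_k\le n^{1/100}$ and $L_{k+1}=L_k^{25}$. Also $K\kappa|\eta|^2\to1/((1-\delta)|z|^2)$ as $n\to\infty$. Taking first $\delta$ small, then $K$ large, and then $n$ large, we have

$$
\kappa|\eta|^2\max(1,|c_k|^{-2})\le\gamma, \tag{5}
$$

and, for every eigenvalue $t\ne\lambda$ of $D$,

$$
|\lambda\operatorname{Im}m_K(\lambda)|\ge\max\left\{\frac{\lambda^2}{2\delta},\ 2|t\operatorname{Im}m_K(t)|\right\},\qquad
|m_K(\lambda)|\le(1+\delta)|\operatorname{Im}m_K(\lambda)|. \tag{6}
$$

**Minibatch noise.** Let $\mathbf E_i$ denote expectation given the samples before sample $i$. Let $\mathcal F_k$ be generated by the minibatches before $B_k$. For $i$ in minibatch $k$, let $\tilde A_i'$ be the sample after the discarding rule has been applied. Write

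$$
\zeta_i=(\tilde A_i'-\mathbf E_i\tilde A_i')/b,\qquad Z_k=\sum_i\zeta_i,\qquad B_k=A+R_k+Z_k.
$$

Let $\mathcal T$ be an $\mathcal F_k$-measurable real-linear map from symmetric matrices to a Euclidean space. Discarding and centering only decrease second moments, so

$$
\mathbf E_i\|\mathcal T\zeta_i\|^2\le b^{-2}\,\mathbf E_i\|\mathcal T\tilde A_i\|^2. \tag{7}
$$

For real $P$ and $Q$, summing over the rows of $P$ and the columns of $Q$ gives $\mathbf E_i\|P\tilde A_iQ\|_F^2\le\sigma_a^2\|P\|_F^2\|Q\|_F^2$. For complex $P$ and $Q$, splitting into real and imaginary parts costs a factor $2$. Martingale increments are orthogonal, so for $\mathcal F_k$-measurable complex $P$ and $Q$,

$$
\mathbf E\left[\|PZ_kQ\|_F^2\mid\mathcal F_k\right]\le\frac{2\kappa s^2}n\|P\|_F^2\|Q\|_F^2. \tag{8}
$$

We use the matrix Freedman inequality [20] in the following form. Suppose that an $n\times n$ Hermitian martingale starts at zero, has increments of norm at most $R$, and has predictable quadratic variation of norm at most $v$. Then its final norm exceeds $t$ with probability at most $2n\exp(-t^2/(2v+2Rt/3))$.

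The next two lemmas are proved in Appendix B. For a matrix $M$ that depends on sample $i$, write $[M]=(\mathbf E_i\|M\|_F^2/(nN))^{1/2}$. This quantity obeys the triangle inequality.

**Lemma 1 (Quadratic form bound).** *Assume Condition 1. Let $P$ be real, symmetric and determined by the earlier samples, with $\|P\|\le L$ and $\|P\|_F^2\le nd$. Then*

$$
[P\tilde A_iP]\le\sqrt{\frac{n\sigma_r^2}{2N}}\sqrt{d^2+\frac{2L^2d}n}+2sL\sqrt{\frac{rd}n}.
$$

**Lemma 2 (One minibatch).** *Let $k<K$ and $L=L_k$.*

1. *We have $\|R_k\|\le s^2L^{-10}$ and $\|\zeta_i\|_F\le CL^{10}$. With high probability, $\|Z_k\|\le L^{11}$.*
2. *Let $\mathcal T$, $H$ and $v$ be $\mathcal F_k$-measurable. Suppose that $\|H\|=O_P(\sqrt n)$, that $\|\mathcal T\|\le CL^2$ w.h.p., and that $\mathbf E_i\|\mathcal T\tilde A_i\|^2\le Nv$ throughout the minibatch. Then $\|H+\mathcal TZ_k\|^2\le\|H\|^2+\kappa v+o_P(n)$.*

In part 2, matrices are regarded as Euclidean vectors with the Frobenius norm.

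### A.2 Main Proofs

The proof has four steps.

- Lemma 3 tracks the signal in the Riccati phase.
- Lemmas 4 and 5 bound the total noise under the two conditions.
- Lemma 6 bounds the noise attached to the target eigenvectors.
- Lemma 7 analyzes the squaring phase.

**Lemma 3 (Signal).** *Let $V_k=X_kU$. For $k\le K$, we have $\|X_k\|\le L_k$ w.h.p., and*

$$
\|X_k\|_F=O_P(\sqrt n),\qquad\|V_k\|_F=O_P(1),\qquad U^TX_kU=m_k(D)+O_P(n^{-\theta}).
$$

*For $k<K$, we also have $\|X_{k+1}-X_k-\eta X_kZ_kX_k\|_F=o_P(\sqrt n)$.*

*Proof.* We use induction on $k$, starting from $X_0=I$. The update is

$$
X_{k+1}=X_k+\eta V_kDV_k^T+\eta X_kR_kX_k+\eta X_kZ_kX_k .
$$

By Lemma 2, w.h.p. $\|X_{k+1}\|\le CL_k^{13}\le L_{k+1}$ and $\|X_kR_kX_k\|\le CL_k^{-8}\le Cn^{-\theta}$. By (8), the matrices $X_kZ_kX_k$, $X_kZ_kV_k$ and $V_k^TZ_kV_k$ have Frobenius norms $O_P(\sqrt n)$, $O_P(1)$ and $O_P(n^{-1/2})$, respectively. Substituting these bounds into the update, and into its products with $U$ on one or both sides, proves every claim. ∎

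From now on, let $d_k=\|X_k\|_F^2/n$.

**Lemma 4 (Noise under Condition 1).** *If $\delta$ is small enough, then $d_k\le\bar d_k+o_P(1)$ for all $k\le K$, where $\bar d_k=1/(1-k\gamma\bar\tau^2)\in[1,\Lambda]$.*

*Proof.* Write $X_k=P+\mathrm iQ$ with $P$ and $Q$ real and symmetric. Put $e_k=\|Q\|_F^2/n$ and $\phi=|\operatorname{Im}\eta|/|\eta|=\delta/|z|$.

Lemmas 1 and 3 give $[P\tilde A_iP]\le\tau d_k+o_P(1)$, with an error term that is $\mathcal F_k$-measurable. The bound involving $\sigma_a$ gives $[P\tilde A_iP]\le sd_k$. It also bounds each of $[P\tilde A_iQ]$, $[Q\tilde A_iP]$ and $[Q\tilde A_iQ]$ by $s\sqrt{d_ke_k}$. Hence

$$
[X_k\tilde A_iX_k]\le\tau d_k+3s\sqrt{d_ke_k}+o_P(1),\qquad
[\operatorname{Im}(\eta X_k\tilde A_iX_k)]\le|\eta|s\left(\phi d_k+3\sqrt{d_ke_k}\right).
$$

Apply Lemma 2(2) to the map $M\mapsto\eta X_kMX_k$ with $H=X_k$, and to its imaginary part with $H=Q$. With Lemma 3 and (5), this gives

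$$
\begin{aligned}
d_{k+1}&\le d_k+\gamma\left(\tau d_k+3s\sqrt{d_ke_k}\right)^2+o_P(1),\\
e_{k+1}&\le e_k+\gamma s^2\left(2\phi^2d_k^2+18d_ke_k\right)+o_P(1).
\end{aligned}
$$

Define $\bar e_k=\frac{\phi^2\Lambda}9\left((1+18\gamma s^2\Lambda)^k-1\right)$. This is at most $\frac{\phi^2\Lambda}9\exp(18\nu s^2\Lambda)$. So for small $\delta$ we have $3s\sqrt{\bar e_k}\le\bar\tau-\tau$, whatever the value of $K$.

We claim that $d_k\le\bar d_k+o_P(1)$ and $e_k\le\bar e_k+o_P(1)$. This holds for $k=0$. If it holds for $k$, then the second recursion gives the bound on $e_{k+1}$. The first gives

$$
d_{k+1}\le\bar d_k+\gamma\bar\tau^2\bar d_k^2+o_P(1)\le\bar d_{k+1}+o_P(1).\qquad∎
$$

Under Condition 2 we need some facts about $\Phi$. It is self-adjoint for the Frobenius inner product, and it preserves the semidefinite order on Hermitian matrices. For real $W\succeq0$ we have $\|\Phi(W)\|\le s^2\operatorname{tr}(W)/n\le s^2\|W\|_F/\sqrt n$. Therefore, for large $n$,

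$$
\|\Phi^l(I)\|\le s^2\bar\tau^{2(l-1)}\qquad(l\ge1). \tag{9}
$$

Define $F_k=(1-k\gamma\Phi)^{-1}=\sum_{l\ge0}(k\gamma\Phi)^l$ for $k\le K$. These maps commute and preserve the semidefinite order. They satisfy $\|\Phi F_k(I)\|\le s^2\Lambda$, and

$$
F_{k+1}=F_k(1+\gamma\Phi F_{k+1}),\qquad F_k(P)\preceq F_{k+1}(P)\ \text{ for }P\succeq0. \tag{10}
$$

**Lemma 5 (Noise under Condition 2).** *For every $k\le K$ and every deterministic sequence of real matrices $P\succeq0$ of bounded operator norm,*

$$
\Phi(X_k^*PX_k)\preceq\Phi F_k(P)+o_P(1)I.
$$

*Moreover, $d_K\le\exp(\nu s^2\Lambda)+o_P(1)$.*

*Proof.* We use two estimates.

- (a) For any complex $M$, we have $\|\Phi(M)\|\le2s^2\|M\|_*/n$. For rank-one $M$ this follows from the Cauchy–Schwarz inequality, and the general case follows by summing.
- (b) If a random matrix $M$ has $\mathbf E|\langle B,M\rangle|^2\le\varepsilon$ for all real $B$ with $\|B\|_F=1$, then $\mathbf E\|\Phi(M)\|_F^2\le s^4\varepsilon$.

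To see (b), note that the entries of $\Phi$ are a rearrangement of those of $\mathbf E[\operatorname{vec}\tilde A\,(\operatorname{vec}\tilde A)^T]/N$. That matrix has size $n^2$ and norm at most $s^2/n$. So the squared eigenvalues of $\Phi$ sum to at most $s^4$. Expanding $M$ in an eigenbasis of $\Phi$ gives (b).

The claim is trivial for $k=0$. Assume it for $k$. Condition on $\mathcal F_k$, and work on the event $\|X_k\|\le L$, where $L=L_k$. Abbreviate $X=X_k$, $Z=Z_k$ and $W=X^*PX$. By Lemma 3, up to an error of nuclear norm $o_P(n)$,

$$
X_{k+1}^*PX_{k+1}=W+\eta WZX+\bar\eta X^*ZW+|\eta|^2\sum_{i\ne j}X^*\zeta_iW\zeta_jX+|\eta|^2\sum_iX^*\zeta_iW\zeta_iX.
$$

We apply $\Phi$ to each term. The error contributes $o_P(1)$ by (a).

*Linear terms.* For $\|B\|_F=1$, Condition 2 and (7) give $\mathbf E|\langle B,WZX\rangle|^2\le CL^6/n$. By (b), this term and its adjoint contribute $o_P(1)$.

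*Terms with $i\ne j$.* Let $M=XB^TX^*$. Summands that belong to different unordered pairs are uncorrelated. Using Condition 2 for $\zeta_j$ and then the bound involving $\sigma_a$ for $\zeta_i$,

$$
\mathbf E\Bigl|\sum_{i\ne j}\operatorname{tr}(M\zeta_iW\zeta_j)\Bigr|^2
\le\frac Cn\sum_i\mathbf E\|M\zeta_iW\|_F^2
\le\frac C{n^2}\|M\|_F^2\|W\|_F^2\le\frac{CL^8}n .
$$

By (b), these terms contribute $o_P(1)$.

*Terms with $i=j$.* The Hermitian matrices $\Phi(X^*\zeta_iW\zeta_iX)$ are independent. By (a), each has norm at most $CL^4\|\zeta_i\|_F^2/n\le CL^{24}/n$. Since $\sum_i\mathbf E\|\zeta_i\|_F^2\le Cn$, their expected squared norms sum to at most $CL^{28}/n$. By the matrix Freedman inequality, their sum is within $o_P(1)$ of its mean. By (7), applied to the maps $M\mapsto W^{1/2}Mx$, that mean is at most $\kappa\Phi(X^*\Phi(W)X)$ in the semidefinite order.

Combining these estimates with (5),

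$$
\Phi(X_{k+1}^*PX_{k+1})\preceq\Phi(W)+\gamma\Phi(X^*\Phi(W)X)+o_P(1)I.
$$

Now apply the induction hypothesis to $P$, to $\Phi F_k(P)$ and to $I$. The right side is at most $(\Phi F_k+\gamma\Phi F_k\Phi F_k)(P)+o_P(1)I$. By (10), this is at most $\Phi F_{k+1}(P)+o_P(1)I$.

Finally, $\mathbf E\|X\tilde AX\|_F^2\le N\|\Phi(X^*X)\|\,\|X\|_F^2$. So Lemma 2(2) gives $d_{k+1}\le(1+\gamma s^2\Lambda)d_k+o_P(1)$, which proves the last claim. ∎

Define $\Gamma=\Lambda^{2s^2/\bar\tau^2}$ under Condition 1, and $\Gamma=\operatorname{tr}(U_\lambda^TF_K(I)U_\lambda)/p$ under Condition 2.

**Lemma 6 (Eigenvector noise).** *There is a random matrix $\tilde V$ such that $X_KU_\lambda/m_K(\lambda)=\tilde V+o_P(1)$ in Frobenius norm and $\mathbf E\|\tilde V\|_F^2\le p\Gamma+o(1)$.*

*Proof.* Let $u$ be a column of $U_\lambda$, and put $x_k=X_ku/m_k(\lambda)$. Since $m_{k+1}(\lambda)=c_km_k(\lambda)$, the expansion in the proof of Lemma 3 gives

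$$
x_{k+1}=x_k+(\eta/c_k)X_kZ_kx_k+o_P(1).
$$

Let $\mathcal G_k\in\mathcal F_k$ be events of high probability, chosen below. Define a martingale by

$$
\tilde x_0=u,\qquad\tilde x_{k+1}=\tilde x_k+\mathbf 1_{\mathcal G_k}(\eta/c_k)X_kZ_k\tilde x_k.
$$

By (8) and induction, $x_k-\tilde x_k=o_P(1)$. The vectors $\tilde x_K$ will be the columns of $\tilde V$. In what follows, $\varepsilon_n$ is a deterministic sequence that tends to zero slowly enough.

Under Condition 1, let $\mathcal G_k=\{d_k\le\bar d_k+\varepsilon_n\}$. By (5) and (8),

$$
\mathbf E\|\tilde x_{k+1}\|^2\le\left(1+2\gamma s^2(\bar d_k+\varepsilon_n)\right)\mathbf E\|\tilde x_k\|^2 .
$$

Also $\sum_{k<K}\gamma\bar d_k\le\int_0^\nu\frac{dt}{1-t\bar\tau^2}=\bar\tau^{-2}\log\Lambda$. So $\mathbf E\|\tilde x_K\|^2\le\Gamma+o(1)$.

Under Condition 2, define $P_K=I$ and $P_k=(1+\gamma\Phi F_{k+1})(P_{k+1})$. These matrices are deterministic and bounded, and $P_k\succeq I$. By (10), $P_0=F_K(I)$. Let

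$$
\mathcal G_k=\left\{\Phi(X_k^*P_{k+1}X_k)\preceq\Phi F_k(P_{k+1})+\varepsilon_nI\right\}.
$$

By (5), (7) and (10),

$$
\mathbf E\,\tilde x_{k+1}^*P_{k+1}\tilde x_{k+1}
\le\mathbf E\,\tilde x_k^*\left(P_{k+1}+\gamma\Phi F_k(P_{k+1})+\gamma\varepsilon_nI\right)\tilde x_k
\le(1+\gamma\varepsilon_n)\,\mathbf E\,\tilde x_k^*P_k\tilde x_k.
$$

So $\mathbf E\|\tilde x_K\|^2\le u^TF_K(I)u+o(1)$. Summing over the columns completes the proof. ∎

Rescaling $S_0$ does not change the output subspace. For the analysis we therefore take $S_0=\operatorname{Im}X_K/(\lambda\operatorname{Im}m_K(\lambda))$. By (6) and Lemma 4 or 5, w.h.p. $\|S_0\|_F\le C_0\delta\sqrt n$, where $C_0$ does not depend on $\delta$ or $K$. Put $h=C_0\delta^{1/4}$, and take $\delta$ small enough that $h\le1/24$.

**Lemma 7 (Squaring).** *With probability at least $1-19s^2\sqrt\delta-o(1)$, the matrix $W=S_JU_\lambda$ satisfies*

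$$
\|S_{J+1}-\lambda WW^T\|_F=o(1),\qquad
\lambda U_\lambda^TW=I+o(1),\qquad
\|W\|_F\le e^{2h}\|S_0U_\lambda\|_F+o(1).
$$

*Proof.* Put $Z_j'=B_j'-A$, $W_j=S_jU$ and $T_j=DU^TS_jU$. Then

$$
\begin{aligned}
S_{j+1}&=W_jDW_j^T+S_jZ_j'S_j,\\
W_{j+1}&=W_jT_j+S_jZ_j'W_j,\\
T_{j+1}&=T_j^2+DW_j^TZ_j'W_j.
\end{aligned} \tag{11}
$$

For large $n$, minibatch $j$ has at least $\delta2^{-j-2}N$ samples. So for real $P$ and $Q$ determined by the earlier minibatches, the conditional expectation of $\|PZ_j'Q\|_F^2$ is at most $2^{j+2}s^2\|P\|_F^2\|Q\|_F^2/(\delta n)$.

Let $a_j=4^j\delta^{-3/4}n^{-1/2}$. By Markov's inequality, the bound

$$
\|PZ_j'Q\|_F\le a_j\|P\|_F\|Q\|_F
$$

fails with probability at most $4s^2\sqrt\delta\,8^{-j}$. We impose it for all $j\le J$ and for the four pairs $(S_j,S_j)$, $(S_j,W_j)$, $(S_j,S_jU_\lambda)$ and $(W_j^T,W_j)$. The total failure probability is at most $19s^2\sqrt\delta$.

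Let $T=D\operatorname{Im}m_K(D)/(\lambda\operatorname{Im}m_K(\lambda))$. By (6), this diagonal matrix has entries $1$ in the positions of $\lambda$, and entries of modulus at most $1/2$ elsewhere. Put $h_j=a_j\|S_j\|_F$. With high probability $h_0\le h$. By Lemma 3, w.h.p. also $\|W_0\|_F\le\log n$ and $\|T_0-T\|\le n^{-\theta/2}$. On these events we claim that, for all $j\le J$,

$$
h_j\le\max\left\{\tfrac18(8h)^{2^j},\,n^{-1/3}\right\},\qquad
\|T_j-T^{2^j}\|\le4^jn^{-\theta/2},\qquad
\|W_j\|_F\le2\log n. \tag{12}
$$

Suppose that (12) holds up to index $j$. Since $4^J\le4\log^2n$, the relations (11) give, for large $n$,

$$
\begin{aligned}
h_{j+1}&\le4h_j^2+4a_j\|D\|\|W_j\|_F^2\le4h_j^2+\tfrac12n^{-1/3}\le\max\{8h_j^2,\,n^{-1/3}\},\\
\|T_{j+1}-T^{2^{j+1}}\|&\le3\|T_j-T^{2^j}\|+n^{-1/3},\\
\|W_{j+1}\|_F&\le\left(1+4^jn^{-\theta/2}+h_j\right)\|W_j\|_F.
\end{aligned}
$$

The first two lines give the first two bounds at index $j+1$. Since $8h\le1/3$, we have $\sum_{l\le j}h_l\le2h$ for large $n$. The third line then gives the third bound. This proves (12).

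On the columns that belong to $\lambda$, the matrix $T^{2^j}$ acts as the identity. Hence

$$
\|S_{j+1}U_\lambda\|_F\le(1+h_j)\|S_jU_\lambda\|_F+2\cdot4^jn^{-\theta/2}\log n.
$$

Iterating this gives the bound on $\|W\|_F$. The estimate for $T_J$ gives $\lambda U_\lambda^TW=I+o(1)$.

Since $2^{J-1}\ge\frac12\log n$, both $h_{J-1}$ and $h_J$ are at most $n^{-1/3}$. By (11), each of the other columns of $W_J$ therefore has norm at most

$$
2\log n\left(2^{-2^{J-1}}+4^Jn^{-\theta/2}+n^{-1/3}\right)=o(1).
$$

Also $\|S_JZ_J'S_J\|_F\le h_J^2/a_J\le n^{-1/6}$. The first line of (11) now gives $\|S_{J+1}-\lambda WW^T\|_F=o(1)$. ∎

*Proof of Theorem 1.* We work on the event of Lemma 7. There $S_{J+1}\Omega=\lambda W(W^T\Omega)+o_P(1)$. The least singular value of $W$ is at least $1/|\lambda|-o(1)$, and $\Omega$ is Gaussian and independent of $W$. So $(W^T\Omega)^{-1}=O_P(1)$.

It follows that $\hat Y$ spans the columns of a matrix $W'=\lambda W+o_P(1)$, and $U_\lambda^TW'=I+o_P(1)$. By the inequality between the arithmetic and harmonic means,

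$$
\operatorname{ov}(\hat Y)=\frac1p\operatorname{tr}\left(U_\lambda^TW'(W'^TW')^{-1}W'^TU_\lambda\right)\ge(1-o_P(1))\frac p{\|W'\|_F^2}.
$$

By Lemmas 6 and 7 and by (6), we have $\|W'\|_F\le e^{2h}(1+\delta)\|\tilde V\|_F+o_P(1)$. We also have $\|W'\|_F\ge1-o_P(1)$. So on an event $\mathcal G$ of probability at least $1-19s^2\sqrt\delta-o(1)$,

$$
\operatorname{ov}(\hat Y)\ge\frac{(1-o(1))\,p}{e^{4h}(1+\delta)^2\|\tilde V\|_F^2}.
$$

The Cauchy–Schwarz inequality gives $\mathbf P(\mathcal G)^2\le\mathbf E\left[\mathbf 1_{\mathcal G}\|\tilde V\|_F^{-2}\right]\mathbf E\|\tilde V\|_F^2$. Hence, for small $\delta$,

$$
\mathbf E\operatorname{ov}(\hat Y)\ge\frac{(1-19s^2\sqrt\delta)^2}{e^{4h}(1+\delta)^2\,\Gamma}-o(1).
$$

As $\bar\tau\downarrow\tau$ and $\nu\downarrow\lambda^{-2}$, the quantity $\Gamma$ approaches $1/q(\lambda)$. Under Condition 2 this convergence is uniform over large $n$, by (9). Choose $\bar\tau$ and $\nu$ so that $1/\Gamma\ge q(\lambda)-\epsilon/3$. Then take $\delta$ small enough that the remaining factor is at least $1-\epsilon/3$, and take $K$ and $n$ large. ∎

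## B Proofs of Lemmas

*Proof of Lemma 1.* Let $P_0=(I-UU^T)P$, and let $g$ be an independent standard Gaussian vector. For a symmetric matrix $M$,

$$
\mathbf E_g(g^TMg)^2=(\operatorname{tr}M)^2+2\|M\|_F^2.
$$

We apply this first to $M=P_0^T\tilde A_iP_0$ and then to $M=P_0^TP_0$. Since $P_0g\in\ker A$,

$$
2\,\mathbf E_i\|P_0^T\tilde A_iP_0\|_F^2
\le\mathbf E_g\mathbf E_i\left((P_0g)^T\tilde A_i(P_0g)\right)^2
\le\sigma_r^2\,\mathbf E_g\|P_0g\|^4
\le\sigma_r^2(n^2d^2+2L^2nd).
$$

This gives the first term of the bound. The remainder is

$$
P\tilde A_iP-P_0^T\tilde A_iP_0=(P-P_0)^T\tilde A_iP+P_0^T\tilde A_i(P-P_0).
$$

Since $\|P-P_0\|_F\le\sqrt rL$, each of these two terms has $[\,\cdot\,]\le sL\sqrt{rd/n}$. ∎

*Proof of Lemma 2.* For part 1, note that $\mathbf E_i\|\tilde A_i\|_F^2\le n^2\sigma_a^2\le s^2nN$. So sample $i$ is discarded with conditional probability at most $s^2n/(NL^{20})$. By the Cauchy–Schwarz inequality, for any unit $y$,

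$$
|y^T(\mathbf E_i\tilde A_i'-A)y|\le\sigma_a\,s\sqrt{n/N}\,L^{-10}\le s^2L^{-10}.
$$

This bounds $\|R_k\|$. The discarding rule gives $\|\zeta_i\|_F\le2\kappa L^{10}$. Since $\mathbf E_i\tilde A_i^2\preceq n\sigma_a^2I$, the predictable quadratic variation of $Z_k$ has norm at most $\kappa s^2$. The matrix Freedman inequality then gives $\mathbf P(\|Z_k\|>L^{11})\le2ne^{-L/C}=o(1)$.

For part 2, condition on $\mathcal F_k$ and work on the event $\|\mathcal T\|\le CL^2$. A singular value decomposition of $B$ shows that

$$
\mathbf E_i\langle B,\tilde A_i\rangle^2\le\sigma_a^2\|B\|_*^2\le s^2N\|B\|_F^2.
$$

Put $w_i=\mathcal T\zeta_i$. For any vector $f$ determined by the samples before $i$, it follows that

$$
\mathbf E_i\langle f,w_i\rangle^2\le CL^4\|f\|^2/b. \tag{13}
$$

We also have $\|w_i\|\le CL^{12}$ and $\sum_i\mathbf E_i\|w_i\|^2\le CL^4n$. With $H_i=H+\sum_{j<i}w_j$, expand

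$$
\|H+\mathcal TZ_k\|^2=\|H\|^2+\sum_i\mathbf E_i\|w_i\|^2+\sum_i\left(\|w_i\|^2-\mathbf E_i\|w_i\|^2\right)+2\sum_i\langle H_i,w_i\rangle.
$$

The first sum is at most $\kappa v$, by (7). The second is a martingale with variance at most $CL^{28}n$. By (13), the third is a martingale with variance at most $CL^4(\|H\|^2+L^4n)$. Since $L\le n^{1/100}$, both martingales are $o_P(n)$. ∎

## C Lower Bound

*Proof of Theorem 2.* By symmetry we may assume $\lambda>0$. Let $\bar A$ be the sample mean. The posterior density of $u$ on the sphere is proportional to $\exp(N\lambda\,u^T\bar Au/\sigma^2)$. In an eigenbasis of $\bar A$, this is $\exp(\sum_i\beta_iu_i^2)$ with $\beta_1\ge\beta_2\ge\cdots$.

The density is unchanged when any coordinate changes sign, so $\mathbf E[uu^T\mid\text{data}]$ is diagonal in this basis. Exchanging coordinates $1$ and $i$, and using

$$
(u_1^2-u_i^2)\left(e^{\beta_1u_1^2+\beta_iu_i^2}-e^{\beta_1u_i^2+\beta_iu_1^2}\right)\ge0,
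$$

shows that the first diagonal entry is the largest. So the top eigenvector of $\bar A$ maximizes $\mathbf E\langle\hat u,u\rangle^2$ over all estimators.

The matrix $\bar A-\lambda uu^T$ belongs to the Gaussian orthogonal ensemble, with off-diagonal variance $\tau^2/n$. For this model, the squared inner product of the top eigenvector with $u$ converges almost surely to $\max\{0,1-\tau^2/\lambda^2\}$ [9, Section 3.1]. Bounded convergence completes the proof. ∎
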